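# Top-k Masked Training Cannot Be Accelerated in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ masking keeps the $k$ largest of the $d$ entries of a gradient. It underlies meProp, gradient sparsification and, for $k=1$, greedy coordinate descent. Random masks can be combined with Nesterov acceleration, and it is natural to expect the same of top-$k$ masks. We prove that this is false. When $d/k$ is large, every method that observes only top-$k$ gradients needs $\Omega(\frac dk\cdot\frac{LR^2}{\varepsilon})$ steps to minimize a smooth convex function in a ball of radius $R$. Freely chosen masks need $O(\frac dk\sqrt{LR^2/\varepsilon})$. The bound holds for exact gradients with worst-case tie-breaking, and for randomized methods with unlimited memory. For finding small gradients, plain top-$k$ descent is optimal up to a constant. With bounded, unbiased multiplicative noise, we also rule out acceleration on strongly convex functions.

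## 1 Introduction

Many training methods save work by discarding most of each gradient. Mohtashami, Jaggi and Stich (2022) analyze them through one template, partial SGD, which combines a mask with a perturbation of the parameters. For the top-$k$ mask and exact gradients, their theorem gives $\|\nabla f\|^2\le\varepsilon$ after
$$O\Big(\frac dk\cdot\frac{LF_0}{\varepsilon}\Big)\tag{1}$$
steps, where $F_0$ is the initial suboptimality. Their first design criterion asks a mask to preserve the norm of the gradient, and by that measure top-$k$ is the best mask.

On convex problems, however, a mask that ignores the gradient can do much better than (1). Cycling through the coordinates recovers a full gradient in $\lceil d/k\rceil$ steps, and an accelerated method then replaces $LF_0/\varepsilon$ by its square root. Can some choice of momentum, perturbation or step size do the same for top-$k$?

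For $k=1$ this is the question of accelerating greedy coordinate descent. Lu, Freund and Mirrokni (2018) proposed a purely greedy accelerated method that performs very well in experiments, but proved its rate only under an additional condition.

We show that no such method has an accelerated worst-case rate. The difficulty is that acceleration only pays off after many passes over the coordinates. A lower bound must therefore hide a descent direction from a method that has already seen many more than $d$ gradient entries, each of them a largest one.

**Contributions.**

- We prove that (1) is optimal for methods that see only top-$k$ gradients, even on convex functions, and we give the corresponding bound for function values (Theorem 1).
- We deduce that, in the worst case, random masks are quadratically more efficient than top-$k$ masks in the number of passes. The same gap separates top-$k$ compression with and without error feedback.
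- With bounded, unbiased multiplicative noise, we prove a bound linear in the condition number. It allows unrestricted queries and needs only nearly linear dimension (Theorem 2).

## 2 Related Work

Top-$k$ masks are used in meProp (Sun et al., 2017) and in sparsified SGD (Stich et al., 2018). Beznosikov et al. (2023) prove the non-accelerated rate of top-$k$ descent. They and Karimireddy et al. (2019) also show that particular methods with biased compression can fail without error feedback. With error feedback, acceleration is possible (Qian et al., 2021). The lower bounds of Huang et al. (2022) allow error feedback and so do not measure its benefit.

Nutini et al. (2015) show that greedy selection improves on random selection for non-accelerated coordinate descent. Random selection can be accelerated (Nesterov, 2012). The provably accelerated greedy schemes of Lu et al. (2018) and Locatello et al. (2018) use a random direction in addition to the greedy one. Theorem 1 shows that some such additional information is necessary.

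A top-$k$ gradient has relative error at most $\sqrt{1-k/d}$. Vasin et al. (2025) give upper bounds under relative errors, and Vasin and Gasnikov (2026) study lower bounds. In that model the error may point in any direction, so its lower bounds do not transfer to top-$k$.

Our proofs use three classical ideas: chains of affine pieces and bisection oracles (Nemirovski and Yudin, 1983), smoothing of a maximum (Nesterov, 2005), and random embeddings (Woodworth and Srebro, 2016; Carmon et al., 2020). The new ingredient is a recursion that keeps an uninformative partial derivative exactly maximal.

## 3 Complexity Analysis

We minimize $f:\mathbb R^d\to\mathbb R$ starting from the origin. We write $f^\star=\min f$ and $F_0=f(0)-f^\star$. The norm $\|\cdot\|$ is Euclidean.

### 3.1 Top-k Methods

The operator $\mathrm{Top}_k$ keeps $k$ entries of largest absolute value and sets the others to zero.

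> **Algorithm 1 (top-$k$ method).** For $t=1,2,\dots$:
> 1. Choose $x_t$ as any function of the previous answers and a random seed.
> 2. Receive the answer $\mathrm{Top}_k(\nabla f(x_t)+\xi_t)$.

The output counts as one more query. The template contains partial SGD with top-$k$ masks, with any momentum, step sizes and perturbations computed from the answers. Function values are not observed. For $k=1$ they would give the whole gradient by finite differences.

### 3.2 Assumptions & Definitions

**Assumption 1 (objective).** The function $f$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.

**Assumption 2 ($\eta$-bounded noise).** Given the past, $\xi_t$ has mean zero, and $|\xi_{t,i}|\le\eta|\partial_if(x_t)|$ almost surely for every $i$.

This implies the noise bound of Mohtashami et al. with $M=\eta^2$ and $\sigma=0$ for every mask. The law of the noise may depend on the past.

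Call a coordinate *reported* once it has appeared in an answer.

**Assumption 3 (locality with radius $\varrho$).** The restriction of $x_t$ to the coordinates not yet reported has norm at most $\varrho$.

**Remark 1.** A method that updates only reported coordinates satisfies Assumption 3 with $\varrho=0$, however long its steps are. Any method that queries inside a ball of radius $\varrho$ around the origin also satisfies it.

### 3.3 Main Result

The integer $P$ below counts passes, each of $\lfloor d/k\rfloor$ steps.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $L,R>0$, $\Lambda\ge1$, $P\ge1$, and suppose that*
$$d/k\ \ge\ \exp\big(C\log^2(2\Lambda P)\big).$$
*Take any top-$k$ method satisfying Assumption 3 with radius $\Lambda R$, and let $\xi_t=0$. Then there are a function $f$ satisfying Assumption 1, with a minimizer of norm at most $R$, and a way of breaking ties in $\mathrm{Top}_k$, such that with probability at least $0.9$,*
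$$\|\nabla f(x_t)\|^2\ge\frac{LF_0}{CP}\quad\text{and}\quad f(x_t)-f^\star\ge\frac{LR^2}{CP}\qquad\text{for all }t\le P\lfloor d/k\rfloor .$$

The theorem excludes every guarantee of the form $\frac dk(LR^2/\varepsilon)^{1-\gamma}\,\mathrm{polylog}(d)$ with $\gamma>0$. The proof is in Appendix B.

**Remark 2 (ties).** The tie-breaking in Theorem 1 depends on the past. Arbitrarily small noise can enforce it against any fixed rule. Multiply the entries outside the desired set by $1+\zeta$, where $\zeta=-\eta\pi$ with probability $1-\pi$ and $\zeta=\eta(1-\pi)$ otherwise. Choose $\pi$ so small that the second case is unlikely ever to occur. The theorem then holds with probability $0.8$, for every tie rule, under Assumption 2 with any $\eta\in(0,1]$.

We now apply the theorem to three methods.

**meProp.** The step $x\leftarrow x-\mathrm{Top}_k(\nabla f(x))/L$ decreases $f$ by at least $\frac{k}{2dL}\|\nabla f(x)\|^2$. After $P$ passes, some iterate therefore has $\|\nabla f\|^2=O(LF_0/P)$. By Theorem 1, this is optimal up to a constant.

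**Greedy coordinate descent.** Accelerated random coordinate descent has error $O(LR^2/P^2)$ after $P$ passes. Every method using only the steepest coordinate, subject to Assumption 3, has worst-case error $\Omega(LR^2/P)$. This includes the purely greedy method of Lu et al., run with coordinate smoothness constants $L$.

**Error feedback.** A sender that remembers the unsent part of a gradient can transmit all of it in $\lceil d/k\rceil$ top-$k$ messages. The methods of Nesterov (1983) and of Kim and Fessler (2021) then give $O(LR^2/P^2)$ and $O(LF_0/P^2)$ for the two criteria. No amount of memory at the receiver can replace this memory at the sender.

**Idea of the proof.** All partial derivatives of the hard function lie in $[-1,1]$, so any entry equal to $\pm1$ is a legal answer. The main descent direction lies on coordinates that are never reported. The answers come instead from a sequence of random search problems, called *locks*, which reuse a small set of coordinates.

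Smoothness forces each new lock to be switched on gradually. During the switch the new lock is still weak, and the entries that were previously maximal have dropped by some small $\delta$. This would expose the hidden coordinates. We fill the gap exactly with a smaller copy of the whole construction.

The copy has weight at most $\delta$, so its curvature may be about $1/\delta$ times larger. This lets the curvature roughly square at each level. After $O(\log(2\Lambda P))$ levels, a single pair of coordinates can hide more than $P$ bits, and the recursion stops.

### 3.4 Strongly Convex Objectives

With noise of constant relative size, one level of the construction suffices and Assumption 3 can be dropped.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\eta\in(0,1]$ and $C\le\eta^2\kappa\le d/(k+\log d)$, and break ties by smallest index. For every top-$k$ method there are an $L$-smooth, $\mu$-strongly convex function with $L/\mu\le\kappa$, and noise satisfying Assumption 2, such that with probability at least $0.9$,*
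$$f(x_t)-f^\star\ge\frac{F_0}{41}\qquad\text{for all }t\le\frac{\eta^2}{C}\cdot\frac dk\cdot\kappa .$$

For fixed $\eta<1$, this matches the $O(\frac dk\kappa)$ steps that top-$k$ SGD needs to reduce the error by a constant factor. Cyclic masks under the same noise need only $O(\frac dk\sqrt\kappa)$ steps, by the accelerated method of Vaswani et al. (2019). The proof is in Appendix C.

## 4 Future Work

Theorem 1 needs $d/k$ quasi-polynomial in $P$, and it says nothing about $P\to\infty$ at a fixed ratio $d/k$. For exact gradients, we have not removed Assumption 3, treated a fixed tie rule, or covered strong convexity. Theorem 2 does all three, but only with noise. It also remains to identify the structure that lets greedy momentum methods work well in practice.

## 5 Conclusion

Top-$k$ masks preserve the most gradient norm in each step, yet in high dimension they can withhold the information that acceleration needs. A mask intended for use with momentum should therefore be judged by what it reveals over many steps, as well as by the norm it preserves.

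## References

- A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. *JMLR*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *JOTA*, 2021.
- F. Locatello et al. On matching pursuit and coordinate descent. *ICML*, 2018.
- H. Lu, R. Freund, V. Mirrokni. Accelerating greedy coordinate descent methods. *ICML*, 2018.
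- A. Mohtashami, M. Jaggi, S. Stich. Masked training of neural networks with partial gradients. *AISTATS*, 2022.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- J. Nutini et al. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.
- X. Qian, P. Richtárik, T. Zhang. Error compensated distributed SGD can be accelerated. *NeurIPS*, 2021.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- X. Sun, X. Ren, S. Ma, H. Wang. meProp: Sparsified back propagation for accelerated deep learning with reduced overfitting. *ICML*, 2017.
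- A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
- A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## Appendix A. Building Blocks

Call a function *capped* if it is convex and differentiable and all its partial derivatives lie in $[-1,1]$.

### A.1 Locks

Let $h(s)=s^2/2$ for $|s|\le1$ and $h(s)=|s|-1/2$ otherwise. Put $h_\lambda(s)=h(\lambda s)/\lambda$. An *$r$-bit lock* of size $n$ and curvature $\lambda$ is the function
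$$W(y)=\sum_{i=1}^nh_\lambda(y_i-z_i).$$
The entries of its *key* $z$ are independent and uniform on $\{(2a+1-2^r)/\lambda:a=0,\dots,2^r-1\}$. A lock is capped and $\lambda$-smooth, and $0\le W(y)\le\|y-z\|_1$.

**Lemma 3.**

*(a) There is a procedure that, given $y$, reads further bits of the key and returns $i$ and $\sigma\in\{\pm1\}$ with $\partial_iW(y)=\sigma$. Suppose its inputs depend on the key only through the bits already read. Then it can serve $rn/8$ requests, except with probability $e^{-rn/4}$. For $r=1$ the returned indices are distinct.*

*(b) Let $W_0,\dots,W_N$ be independent one-bit locks with $N<n$. Then $|W_b-W_{b-1}|\le2n/\lambda$. Except with probability $2e^{-n}$, the Jacobian of $(W_b-W_{b-1})_{b=1}^N$ has operator norm $O(\sqrt n)$ everywhere.*

*Proof.* (a) Read the bits of $z_1$, then those of $z_2$, and so on, most significant bit first. The next bit splits the remaining candidates for some $z_i$ into two halves, separated by a gap of width $2/\lambda$. Let $w$ be the midpoint of the gap.

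If $y_i\ge w$ and the bit selects the lower half, return $(i,+1)$. If $y_i<w$ and it selects the upper half, return $(i,-1)$. Otherwise read the next bit. A returned pair is correct because $\sigma(y_i-z_i)\ge1/\lambda$.

Each read succeeds with conditional probability $1/2$. By Hoeffding's inequality, $rn$ reads give fewer than $rn/8$ successes with probability at most $e^{-rn/4}$.

(b) The first claim holds because $h_\lambda$ is $1$-Lipschitz. For the second, let $Z$ be the $(N+1)\times n$ matrix of signs of the keys. We can write $\partial_iW_b(y)=a_i(y)+e_i(y)Z_{bi}$ with $|e_i|\le1$. The Jacobian is $\Delta Z\,\mathrm{diag}(e)$, where the difference matrix satisfies $\|\Delta\|\le2$. A matrix of independent signs with both dimensions at most $n$ has norm $O(\sqrt n)$, except with probability $2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). ∎

### A.2 Monotone weights

Let $\mathcal A=\{\alpha\in\mathbb R^N:1\ge\alpha_1\ge\dots\ge\alpha_N\ge0\}$, with the conventions $\alpha_0=1$ and $\alpha_{N+1}=0$. Let $\Pi$ be the Euclidean projection onto $\mathcal A$.

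**Lemma 4.** *Let $0\le\tau\le N$, suppose $v_b\le0$ for all $b>\tau$, and put $\alpha=\Pi(v)$.*

1. *$\alpha_b=0$ for all $b>\tau$.*
2. *If $\sum_{b=a}^\tau v_b\le0$ for some $a\le\tau$, then $\alpha_\tau=0$.*
3. *If $\sum_{b=a}^\tau(v_b-1)\ge0$ for all $a\le\tau$, then $\alpha_1=\dots=\alpha_\tau=1$.*
4. *If $b$ is the first index in $\{1,\dots,N\}$ with $\alpha_b=0$, then $v_b\le0$.*

*Proof.* If a conclusion failed, the following feasible change would strictly decrease $\|\alpha-v\|$.

1. Set the entries after $\tau$ to zero.
2. Lower $\alpha_a,\dots,\alpha_\tau$ by a common small amount.
3. Take the first $a$ with $\alpha_a<1$, and raise $\alpha_a,\dots,\alpha_\tau$ by a common small amount.
4. Raise $\alpha_b$ slightly. ∎

### A.3 Switches

Split the coordinates into a *workspace* and $N$ *blocks*, each block of size at most $m$. Let $W_0,\dots,W_N$ be capped functions of the workspace. Let $\psi_b,\phi_b,\omega_b$ be capped functions of block $b$. For $\delta\in(0,1)$ and $c>0$, their *switch* is
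$$\begin{aligned}G=\max_{\alpha,\beta\in\mathcal A}\Big\{&\sum_{b=0}^N(\alpha_b-\alpha_{b+1})W_b+\sum_{b=1}^N\Big[\big(1-\delta\alpha_b-(1-\delta)\beta_b\big)\psi_b+\delta\alpha_b\phi_b+(1-\delta)\beta_b\omega_b\Big]\\&-\frac{\delta c}2\|\alpha\|^2-\frac{(1-\delta)c}2\|\beta\|^2\Big\}.\end{aligned}\tag{2}$$
The unique maximizers are $\alpha=\Pi(v)$ and $\beta=\Pi(v')$, where
$$v_b=\frac{W_b-W_{b-1}}{\delta c}+\frac{\phi_b-\psi_b}c,\qquad v'_b=\frac{\omega_b-\psi_b}c.\tag{3}$$
Hence $\nabla G$ is obtained by differentiating (2) with these maximizers held fixed.

Taking both $\alpha$ and $\beta$ to be the indicator of $\{1,\dots,\tau\}$ gives
$$G\ge W_\tau+\sum_{b\le\tau}\big(\delta\phi_b+(1-\delta)\omega_b-c/2\big)+\sum_{b>\tau}\psi_b,\tag{4}$$
with equality when these are the maximizers.

**Lemma 5.** *The switch $G$ is capped. Suppose that the $W_b$ are $L_W$-smooth, the $\psi_b$ and $\omega_b$ are $L_\psi$-smooth, and the $\phi_b$ are $L_\phi$-smooth. Suppose also that the Jacobian of $(W_b-W_{b-1})_b$ has norm at most $\Gamma$ everywhere. Then $G$ is smooth with constant*
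$$\max\{L_W,\ L_\psi+\delta L_\phi\}+\frac{\Gamma^2}{\delta c}+\frac{4m}c .$$

*Proof.* For fixed $\alpha,\beta$, the expression in (2) is a convex combination of capped functions on the workspace and on each block, plus a constant. So $G$ is capped. With the weights fixed, the gradient has Lipschitz constant at most the first term above.

It remains to account for the change in the weights. Since $\Pi$ is nonexpansive, this adds at most $\delta c\sup\|Dv\|^2+(1-\delta)c\sup\|Dv'\|^2$. The blocks are disjoint, so
$$\|Dv\|^2\le\frac{\Gamma^2}{(\delta c)^2}+\frac{4m}{c^2},\qquad\|Dv'\|^2\le\frac{4m}{c^2}.$$
The bound follows. ∎

In both proofs below, we draw $f$ at random and prescribe the answers by a rule. We run the method against that rule and show that, with probability at least $0.9$, the function is admissible, all answers are legal, and the claimed bounds hold. Averaging then gives one fixed admissible function. If a prescribed answer is ever illegal or unavailable, the actual oracle gives exact legal answers from then on.

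## Appendix B. Proof of Theorem 1

### B.1 Reduction and parameters

It suffices to treat $k=1$. To see this, form $\lfloor d/k\rfloor$ disjoint groups of $k$ coordinates. Let the rows of $Q$ be their indicator vectors divided by $\sqrt k$, and take $f=\bar f\circ Q$. The group of a steepest coordinate of $\bar f$ is a top-$k$ set for $f$. Since $QQ^\top=I$, smoothness, gradient norms, the norm of a minimizer and Assumption 3 all carry over.

Rescaling arguments and values also lets us choose $L$ and $R$. Set
$$B=3400\Lambda P,\qquad J=\lceil\log_{4/3}(16B)\rceil,\qquad N=2^J .$$
Let $D$ be the largest multiple of $N^{J+1}$ not exceeding $d/2$. For large $C$, the hypothesis on the dimension gives $D\ge\max\{d/4,\ N^{4(J+1)}\}$. We take $R=3400P\sqrt D$, so the locality radius is $\varrho=B\sqrt D$. Our $L$ will be a universal constant.

Define
$$T_j=\frac{8PD}{N^j},\qquad n_j=8T_{j+1},\qquad c_j=16\left(\tfrac23\right)^jT_{j+1},\qquad\delta_j=2^{-2^j-2},\qquad\lambda_j=\frac{2^j}{\delta_j}.$$
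Direct substitution gives, for $0\le j<J$,
$$\delta_j\lambda_{j+1}=\frac{\lambda_j}2,\qquad\frac{2n_j}{\lambda_j}\le\delta_jc_j,\qquad32Bn_{j+1}\le c_j,\qquad2^N\le\lambda_J .\tag{5}$$
Moreover $T_{J+1}\ge D^{3/4}$ and $T_0/2\ge Pd$.

Finally, put $K_J=0$ and
$$K_j=N\big(K_{j+1}+(6.5-4\delta_j)c_j\big).$$
Summing a geometric series shows that $K_j\le312\,T_j$.

### B.2 The function

Take a complete $N$-ary tree with its root at depth $0$ and its leaves at depth $J$. A node at depth $j$ owns a workspace of $n_j$ pairs of coordinates. Each leaf also owns $D/N^J$ *padding* coordinates.

There are $D$ padding coordinates and $16(J+1)T_0/N\le D$ workspace coordinates in total. Any remaining coordinates are unused. The *block* of a node $\nu$ consists of the coordinates owned by $\nu$ and its descendants. Let $p_\nu(x)$ be the sum of the entries of $x$ on this block.

A lock at depth $j$ has size $n_j$ and curvature $\lambda_j$. It acts on the differences $y_i=x_i-x_{i'}$ of the pairs $(i,i')$ in the workspace. As a function of $x$ it is capped and $2\lambda_j$-smooth. Each output of Lemma 3(a) identifies one member of a pair at which the partial derivative of the lock is exactly $+1$.

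Define $G_\nu$ recursively, with all keys independent.

- At a leaf, $G_\nu$ is an $N$-bit lock.
- At depth $j<J$, index the children by $b=1,\dots,N$. Let $G_\nu$ be the switch (2) with one-bit locks $W_0,\dots,W_N$, parameters $\delta_j,c_j$, and
$$\psi_b=p_b,\qquad\phi_b=G_b-2c_j,\qquad\omega_b=-K_{j+1}-6c_j .$$

By (5), every key entry has absolute value at most $1$. Write $G$ for the function at the root.

**Lemma 6.** *Each $G_\nu$ is capped, and at depth $j$ its minimum is $-K_j$. The root has a minimizer of norm at most $R$. At every internal node and every point,*
$$v_b\ge v'_b+3 .\tag{6}$$
*If the event of Lemma 3(b) holds at all internal nodes, then $G$ is $L$-smooth for a universal constant $L$.*

*Proof.* Induction with Lemma 5 shows that the functions are capped. Induction with (4) at $\tau=N$ gives $G_\nu\ge-K_j$. By Lemma 3(b) and (5), we have $|W_b-W_{b-1}|\le\delta_jc_j$. Therefore
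$$v_b-v'_b=\frac{W_b-W_{b-1}}{\delta_jc_j}+\frac{G_b+K_{j+1}}{c_j}+4\ge3 .$$

Define $x^\star$ by setting every padding coordinate to $-3392P$. On each workspace put $x_i^\star=-x_{i'}^\star=z_i/2$, using the key of $W_N$ or, at a leaf, the only key. Then $\|x^\star\|\le R$.

At $x^\star$, every child of a node at depth $j$ has $p_b=-424\,T_{j+1}$. Hence $v'_b\ge(424-312)/16-6=1$, and so $\alpha=\beta=(1,\dots,1)$. Equality holds in (4) with $\tau=N$ at every internal node. By induction, $G_\nu(x^\star)=-K_j$.

For smoothness, the blocks of the children of a node at depth $j$ have size $m\le2D/N^{j+1}\le T_{j+1}$. Also $\Gamma^2=O(n_j)$. Lemma 5 therefore gives smoothness constants satisfying
$$L_j\le\max\{2\lambda_j,\ \delta_jL_{j+1}\}+C'\lambda_j,\qquad L_J\le2\lambda_J,$$
with $C'$ universal. By (5) and induction, $L_j\le(2C'+4)\lambda_j$. Since $\lambda_0=8$, the claim follows. ∎

The objective is $f=G\circ U$, where $U$ is an independent, uniformly random signed permutation matrix. From now on we write $x=Ux_t$ for the current query in the coordinates of $G$.

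### B.3 The answers

Give the root the steps $1,\dots,T_0$. Split the steps of each internal node into $N$ equal consecutive intervals, one for each child. We use only the first $T_0/2$ steps.

A node is *current* during its interval, and *started* once its interval has begun. The workspace coordinates of started nodes are called *disclosed*. Let $\hat p_\nu$ be the part of the sum $p_\nu$ over disclosed coordinates. Let $\hat v'_b$ be $v'_b$ with $\hat p_b$ in place of $p_b$.

To answer a query, begin at the root and apply the following rule.

1. At a leaf, use Lemma 3(a) on its lock and report the resulting coordinate.
2. At an internal node with current child $\tau$, test whether
$$\sum_{b=a}^\tau(\hat v'_b+1)\le0\quad\text{for some }a\le\tau.\tag{7}$$
If so, continue at child $\tau$. Otherwise use Lemma 3(a) on $W_\tau$ and report the resulting coordinate.

The reported value is $+1$. Its position and sign are translated back through $U$.

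The answers depend on the keys only through the bits read. They depend on $U$ only through the positions and signs of disclosed coordinates. A one-bit lock at depth $j$ receives at most $T_{j+1}=n_j/8$ requests. A leaf lock receives at most $T_J=Nn_J/8$. Thus Lemma 3(a) applies to every lock.

### B.4 The answers are legal

Call a query *regular* if, for every $0\le j<J$ and every node $\nu$ at depth $j+1$,
$$|p_\nu-\hat p_\nu|\le c_j/2,\qquad\text{and}\qquad\|x^\nu\|_1\le c_j/4\ \text{ if $\nu$ has not started}.\tag{8}$$
Here $x^\nu$ is the restriction of $x$ to the workspace of $\nu$.

**Lemma 7.** *With probability at least $0.9$, all queries are regular and the events of Lemma 3 hold throughout the tree.*

*Proof.* Fix a step. Condition on the seed, the keys, and the positions and signs of the disclosed coordinates. This determines $x_t$.

At least $D$ coordinates are undisclosed, and none of them has been reported. On these coordinates, $x$ is a uniformly random signed permutation of a fixed vector of norm at most $\varrho$. Hoeffding's inequality for the signs shows that the first condition in (8) fails with probability at most $2\exp(-c_j^2/(8\varrho^2))$.

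If $\nu$ has not started, $X=\|x^\nu\|_1$ is a sum of $2n_{j+1}$ samples without replacement. The population lies in $[0,\varrho]$ and has mean at most $\varrho/\sqrt D=B$. The expectation of a convex function of such a sum is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Using $e^s\le1+2s$ on $[0,1]$, we get
$$\mathbb E\,e^{X/\varrho}\le\exp(4n_{j+1}B/\varrho).$$
By Markov's inequality and (5), $\Pr(X>c_j/4)\le\exp(-c_j/(8\varrho))$.

By (5), $c_j/\varrho\ge32n_{j+1}/\sqrt D\ge D^{1/4}$. So every failure probability above is at most $2\exp(-D^{1/4}/8)$. The same is true of those in Lemma 3. There are at most $D$ nodes, $D^2$ steps and $D^2$ locks. Since $J\ge37$ and $D\ge2^{4J(J+1)}$, a union bound proves the lemma. ∎

**Lemma 8.** *At a regular query, $v_b\le0$ and $v'_b\le0$ for every child $b$ that has not started. Moreover, the reported coordinate $i$ satisfies $\partial_iG(x)=1=\|\nabla G(x)\|_\infty$.*

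*Proof.* We show, by induction from the leaves, that a node $\nu$ at depth $j+1$ that has not started satisfies
$$G_\nu-p_\nu\le c_j .\tag{9}$$
Such a node has $\hat p_\nu=0$, and hence $|p_\nu|\le c_j/2$. By (3), inequality (9) then gives $v_\nu\le1+1-2=0$ and $v'_\nu\le0$ in the switch of its parent.

At a leaf, (5) and (8) give
$$G_\nu-p_\nu\le\|x^\nu\|_1+n_{j+1}+c_j/2\le c_j.$$
At an internal node that has not started, no child has started either. The induction hypothesis and Lemma 4(1) give $\alpha=\beta=0$, so $G_\nu=W_0+\sum_bp_b$. Therefore
$$G_\nu-p_\nu\le2\|x^\nu\|_1+n_{j+1}\le c_j.$$
This proves (9) and the first claim.

Next we show that the rule, applied at any current node $\nu$, returns a coordinate $i$ with $\partial_iG_\nu=1$. At a leaf this is Lemma 3(a). At an internal node with current child $\tau$, the first claim lets us apply Lemma 4 to both $v$ and $v'$. By (8), $|v'_b-\hat v'_b|\le1$ for all $b$.

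*If (7) holds,* then $\sum_{b=a}^\tau v'_b\le0$, so $\beta_\tau=0$. By induction the child returns $i$ with $\partial_iG_\tau=1$. Whatever the value of $\alpha_\tau$,
$$\partial_iG_\nu=(1-\delta_j\alpha_\tau)+\delta_j\alpha_\tau\,\partial_iG_\tau=1 .$$

*If (7) fails,* then (6) gives, for every $a\le\tau$,
$$\sum_{b=a}^\tau(v_b-1)\ge\sum_{b=a}^\tau(\hat v'_b+1)>0 .$$
So $\alpha$ is the indicator of $\{1,\dots,\tau\}$. On the workspace we then have $\nabla G_\nu=\nabla W_\tau$, and Lemma 3(a) applies.

Since $G$ is capped, the reported coordinate is a steepest one. ∎

### B.5 The lower bounds

Work on the event of Lemma 7. At each of the first $T_0/2\ge Pd$ steps, the current child of the root satisfies $\tau\le N/2$.

On the blocks $b>\tau$ we have $\alpha_b=\beta_b=0$, so every partial derivative there equals $1$. These blocks contain at least half of the padding. Hence
$$\|\nabla f(x_t)\|^2\ge D/2 .$$
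We also have $K_0/N\ge6c_0$, and $p_b\ge-c_0/2$ for $b>\tau$. By (4),
$$f(x_t)-f^\star\ge(N-\tau)\Big(\frac{K_0}N-\frac{c_0}2\Big)\ge\frac52Nc_0=320PD .$$

At the origin, the argument for (9) applies to every non-root node. Thus $G(0)=W_0(0)\le n_0\le T_0$, and $F_0\le313\,T_0=2504PD$. Since $L$ is a universal constant and $R^2=3400^2P^2D$, both bounds of Theorem 1 follow. ∎

## Appendix C. Proof of Theorem 2

**The function.** Let $C'$ be a large universal constant, and take $C$ much larger. Choose an even $N$ between $\eta^2\kappa/(2C')$ and $\eta^2\kappa/C'$. Use $N$ blocks of size $m=\lfloor d/(2N)\rfloor$, so that $m\ge C'(k+\log d)/4$. The other $n=d-Nm\ge d/2$ coordinates form the workspace. Set
$$\delta=\frac\eta{25},\qquad c=\frac{2n}\delta,\qquad\ell=\frac{40c}m,\qquad\mu=\frac\delta{2\ell}.$$

Let $W_0,\dots,W_N$ be independent one-bit locks of curvature $1$, acting directly on the workspace. Give each block coordinate an independent random sign $u_i$. With sums taken over block $b$, define
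$$\psi_b=\sum_ih(x_i-\ell u_i),\qquad\Omega_b=\sum_ih\big((|x_i|-\ell)_+\big),$$
$$\phi_b=\Omega_b+4c,\qquad\omega_b=\Omega_b+2c .$$
Let $G$ be the switch of these functions, and put $f=G+\frac\mu2\|x\|^2$.

On the event of Lemma 3(b), Lemma 5 shows that $f$ is $O(1)$-smooth. Since $\mu\ge\delta^2/(640N)$, its condition number is at most $\kappa$ for large $C'$.

Write $p_b=\psi_b-\Omega_b$. Since $|W_b-W_{b-1}|\le\delta c$, equation (3) gives
$$v'_b=2-p_b/c,\qquad v'_b+1\le v_b\le5-p_b/c .\tag{10}$$
The contribution of coordinate $i$ to $p_b$ has three properties:

- It lies in $[0,2\ell]$.
- It is at least $\ell/2$ if $u_ix_i\le0$.
- It exceeds $1/2$ only if $\partial_i\psi_b=-u_i$. In that case $\partial_i\Omega_b$ is zero or has the sign of $-u_i$.

**Stages.** Run $N/2$ stages, each of $\lfloor n/(16k)\rfloor$ steps. This gives at least $\eta^2\kappa d/(Ck)$ steps.

The answers in stage $\tau$, defined below, do not depend on the signs in blocks $b>\tau$. For a given query and such a block, at least $m/4$ coordinates have $u_ix_i\le0$, except with probability $e^{-m/8}$. In that case
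$$p_b\ge m\ell/8=5c .\tag{11}$$
There are at most $d^3$ pairs of a query and a block. So with probability at least $0.9$, inequality (11) holds for all of them and the events of Lemma 3 hold. By (10), Lemma 4 then applies to $v$ and $v'$ at every query.

**The answers.** Compute $\beta$ from $v'_1,\dots,v'_\tau$, treating the later entries as zero. By Lemma 4(1), this equals $\Pi(v')$ on the event above. We select $2k$ coordinates with known signs $\sigma_i$ such that $\sigma_i\partial_iG\in[1-\delta,1]$.

- If $\beta_\tau>0$, then Lemma 4(2), (10) and Lemma 4(3) show that $\alpha$ is the indicator of $\{1,\dots,\tau\}$. Make $2k$ requests to the lock $W_\tau$. Over the stage these number at most $n/8$.
- If $\beta_\tau=0$, take the first $b$ with $\beta_b=0$. Lemma 4(4) gives $p_b\ge2c$. So at least $(2c-m/2)/(2\ell)\ge m/80\ge2k$ coordinates contribute more than $1/2$ to $p_b$. Select $2k$ of them, with $\sigma_i=-u_i$.

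Call a coordinate *far* if $|x_i|>2\ell$. A far coordinate has $\partial_if=\mathrm{sign}(x_i)+\mu x_i$. This value is determined by the query alone and exceeds $1+\delta$ in absolute value. Every other coordinate has $|\partial_if|\le1+\delta$.

Pair the selected coordinates, and choose one from each pair by a fair coin. On a selected coordinate that is not far, put
$$\xi_i=\pm\big(\sigma_i(1+2\delta)-\partial_if\big),$$
with the plus sign exactly when the coordinate is chosen. Put $\xi_i=0$ elsewhere. The noise has mean zero. Where it is nonzero, $|\partial_if|\ge1-2\delta$, so $|\xi_i|\le4\delta\le\eta|\partial_if|$.

The entries of $\nabla f+\xi$ exceeding $1+\delta$ in absolute value are exactly the far ones and the chosen ones. There are at least $k$ of them. Their positions and values depend only on the query, the coins, the key bits read and the signs in blocks $1,\dots,\tau$. The prescribed answer consists of the $k$ largest of these entries. It is legal and has the independence used above.

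**The lower bound.** Put $e=(1.5+2\delta)c\le2c$. By (4) and (11), every query satisfies
$$f(x_t)\ge\tau e+5c(N-\tau).$$

Let $x^\circ$ equal the key of $W_N$ on the workspace and $\ell u$ on the blocks. There $p_b=\Omega_b=0$ for all $b$, so $\alpha=\beta=(1,\dots,1)$. Equality in (4) gives
$$f(x^\circ)=Ne+\tfrac\mu2(n+Nm\ell^2)\le Ne+11\delta Nc .$$
Since $\tau\le N/2$ and $\delta\le1/25$,
$$f(x_t)-f^\star\ge3c(N-\tau)-11\delta Nc\ge Nc .$$

Finally, $f^\star\ge0$ by (4). At the origin $\alpha=\beta=0$, so $f(0)\le n+Nm\ell\le41Nc$. Hence $f(x_t)-f^\star\ge F_0/41$. ∎
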